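# Backward error analysis of the Lanczos bidiagonalization with layerwise reorthogonalization: stability under any prescribed row and column scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Reorthogonalization makes the Lanczos bidiagonalization backward stable in norm, but a normwise small error can erase the small rows and columns of a badly scaled matrix. Let $A=RXC\in\mathbb R^{m\times n}$, where $R$ and $C$ are any given positive diagonal matrices and $\|X\|\le1$. We give a deterministic, matrix-free implementation of the $k$-step Lanczos bidiagonalization whose output agrees, up to small relative errors, with that of the exact process for $R(X+\delta X)C$ and a similarly perturbed starting vector. Here $\|\delta X\|_F=O(\sqrt k\,\varepsilon)$, where $\varepsilon$ bounds the working-precision errors of products with $X$ and of Householder transformations. We assume that $k\varepsilon$ is small and that overflow and underflow do not occur. The bound contains no condition number and no growth factor. The method takes $2k$ products and $O((m+n)k^2)$ flops in working precision, together with an extended-precision computation on small matrices. The cost of that computation is at most polynomial in $k$ and $\log(1/\varepsilon)$, independently of $m$, $n$, $R$ and $C$. We deduce relative error bounds for partial SVD computation, and an LSQR algorithm that is row-wise or column-wise mixed forward-backward stable at every iteration.

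## 1. Introduction

The bidiagonal reduction of Golub and Kahan [10] underlies most algorithms for the singular value decomposition (SVD), and its iterative form underlies the LSQR algorithm of Paige and Saunders [16]. Given $A\in\mathbb R^{m\times n}$ and a nonzero $b\in\mathbb R^m$, the Lanczos bidiagonalization LB$(A,b)$ sets $v_0=0$ and computes

$$
\beta_1u_1=b,\qquad \alpha_jv_j=A^Tu_j-\beta_jv_{j-1},\qquad \beta_{j+1}u_{j+1}=Av_j-\alpha_ju_j. \tag{1.1}
$$

The vectors have unit length and the coefficients are positive. After $k$ steps we have $AV_k=U_{k+1}B_k$, where $U_{k+1}$ and $V_k$ have orthonormal columns. The matrix $B_k\in\mathbb R^{(k+1)\times k}$ is lower bidiagonal, with diagonal $\alpha_1,\dots,\alpha_k$ and subdiagonal $\beta_2,\dots,\beta_{k+1}$.

In finite precision the vectors lose orthogonality, and the process behaves like an exact one for a larger matrix [11, 4]. Reorthogonalization gives a backward error for $A$ itself. Barlow [2] proved this for one-sided reorthogonalization. Li, Tan and Zhao [14] treated general strategies and any number of steps. They showed that the computed $B_k$ is exact for LB$(A+E,b+\delta_b)$, where $\|E\|/\|A\|$ is controlled by the roundoff unit $\mathbf u$ and the loss of orthogonality. As they point out, the resulting relative error bound for the $i$-th singular value contains the factor $\sigma_1(A)/\sigma_i(A)$.

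This is a serious limitation when rows carry very different weights or columns have very different units. The small singular values and the least squares solution may then be well determined by the data, yet be destroyed by a perturbation of norm $\mathbf u\|A\|$. Better orthogonality does not help, as Section 5 shows. Equilibrating $A$ changes the singular values, the Krylov subspaces and, for row scaling, the least squares solution.

Direct methods offer stronger guarantees. Householder QR factorization is column-wise backward stable [12]. With row and column pivoting it is row-wise backward stable up to a growth factor [17, 5]. Jacobi methods compute the singular values of suitably scaled matrices to high relative accuracy [8, 6]; see the survey [9]. For bidiagonalization, the closest result is the dense Givens reduction of Barlow [1], whose column-wise bound depends on element growth. Among iterative methods, Bobrovnikova and Vavasis [3] solve weighted least squares problems by applying MINRES to an enlarged system built from layers of weights. They bound the forward error in a simplified rounding model. We know of no corresponding row-wise or column-wise result for the Lanczos bidiagonalization.

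In this paper we introduce the Lanczos bidiagonalization with *layerwise reorthogonalization* (LBLR). Its input includes positive diagonal matrices $R$ and $C$ with $\|R^{-1}AC^{-1}\|\le1$. Under the arithmetic assumptions (2.1), we prove the following.

1. The computed bidiagonal matrix and Lanczos vectors are accurate approximations to those of LB$(A+E,b+\delta_b)$, where
$$
\|R^{-1}EC^{-1}\|_F=O(\sqrt k\,\varepsilon),\qquad \|R^{-1}\delta_b\|=O(\varepsilon)\|R^{-1}b\|.
$$
No assumption is made on the rank or conditioning of $A$ or of $R^{-1}AC^{-1}$.
2. All products with $A$ and $A^T$, and all operations on long vectors, use working precision. Their cost has the same order as that of full reorthogonalization. Extended precision is confined to a small *core* computation, whose dimension and precision are bounded independently of $m$, $n$, $R$ and $C$.

Some ingredients are known. Layers of weights appear in [3], and Householder orthogonalization of Krylov vectors in [19]. Storing Krylov vectors as short coefficient vectors in an auxiliary orthonormal basis is the idea behind two-level orthogonal Arnoldi methods [15]. We combine these with two further steps. The first enforces to high accuracy that the computed products with $A$ and $A^T$ come from a single matrix. The second is a perturbation of the size of a rounding error, which makes the accuracy needed in the core bounded independently of the scalings.

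Section 2 describes the algorithm and its cost. Section 3 contains the backward error analysis, and Section 4 applies it to SVD computation and LSQR. Section 5 gives an example, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the 2-norm, $\kappa(\cdot)$ is the corresponding condition number, and $e_i$ is a coordinate vector. For a matrix such as $Y$, we write $y_j$ for its $j$-th column and $Y_j$ for its first $j$ columns. All constants in $O(\cdot)$ are absolute.

## 2. The Lanczos bidiagonalization and layerwise reorthogonalization

We use the standard model of binary floating-point arithmetic, without overflow or underflow. Fix $1\le k\le\min\{m-1,n\}$, and put

$$
N=\max\{m,n\},\qquad R=\operatorname{diag}(r_i),\qquad C=\operatorname{diag}(c_i),\qquad X=R^{-1}AC^{-1},\qquad f=R^{-1}b.
$$

We assume $\|X\|\le1$. We may round the $r_i$ and $c_i$ up to powers of two, which changes our bounds by constant factors, and we order both sequences nonincreasingly. Products with $X$ are then products with $A$ combined with exact scalings. We also multiply $b$ by a power of two so that $1/4\le\|f\|\le1$.

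The accuracy parameter $\varepsilon$ is assumed to satisfy

$$
\|\mathrm{fl}(Xq)-Xq\|\le\varepsilon\|q\|,\qquad
\|\mathrm{fl}(X^Tp)-X^Tp\|\le\varepsilon\|p\|,\qquad
kN\mathbf u\le\varepsilon\le \varepsilon_0/k, \tag{2.1}
$$

where $\varepsilon_0$ is a sufficiently small absolute constant. For an explicitly stored matrix, the usual componentwise bound for products [12, §3.5] allows $\varepsilon=O(N(k+\sqrt N)\mathbf u)$, whatever $R$ and $C$ are.

We first rewrite (1.1) in scaled variables. For matrices $Y\in\mathbb R^{m\times(k+1)}$ and $Z\in\mathbb R^{n\times k}$ of full column rank, consider the thin QR factorizations

$$
RY=US,\qquad RU=PT,\qquad CZ=V\bar S,\qquad CV=Q\bar T. \tag{2.2}
$$

The triangular factors have positive diagonal entries $s_j,t_j,\bar s_j,\bar t_j$. Define

$$
\beta_1=s_1,\qquad \alpha_j=t_j\bar s_j,\qquad \beta_{j+1}=\bar t_js_{j+1}. \tag{2.3}
$$

If $y_1=f$, $z_j=X^Tp_j$ and $y_{j+1}=Xq_j$, then (2.2) and (2.3) give the output of LB$(A,b)$. This is the error-free case of Lemma 3.1 below. In this form $X$ and $X^T$ are applied to orthonormal vectors, and the results satisfy the *reciprocity relations*

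$$
p_i^Ty_{j+1}=z_i^Tq_j,\qquad 1\le i,j\le k. \tag{2.4}
$$

**Shortened scalings.** Let $\Lambda=\log_2\max\{\kappa(R),\kappa(C)\}$, and set

$$
\zeta=\frac{\varepsilon}{2k+2},\qquad G=(2/\zeta)^{k+1},\qquad
\Gamma=\min\{2G,2^\Lambda\},\qquad \theta=\frac{\varepsilon}{(k\Gamma)^2}. \tag{2.5}
$$

Let $\tau$ be the largest power of two not exceeding $\theta/G^2$. Define $R'=\operatorname{diag}(r_i')$ by $r_1'=1$ and

$$
\frac{r'_{i+1}}{r'_i}=\max\Big\{\frac{r_{i+1}}{r_i},\tau\Big\}\quad(i\le k),\qquad
\frac{r'_i}{r'_{k+1}}=\max\Big\{\frac{r_i}{r_{k+1}},\tau\Big\}\quad(i>k+1). \tag{2.6}
$$

Define $C'$ in the same way, with the index $k$ taking the role of $k+1$. A prime on a quantity in (2.2) means that $R',C'$ replace $R,C$, with the same $Y$ and $Z$. We write

$$
\kappa'=\max\{\kappa(R'),\kappa(C')\},\qquad \ell=1+\min\{\Lambda,\log_2(1/\tau)\}.
$$

**Layers.** A *layer* is a maximal set of indices $i>k+1$ on which $r_i'$ is constant. There are at most $\ell$ layers, and for each we maintain a Householder QR factorization in working precision.

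To *compress* a vector $g\in\mathbb R^m$, append its restriction to each layer as a new column of that layer's factorization. The first $k+1$ entries of $g$ and the new columns of the triangular factors form a *core vector*. We compress $k+1$ vectors in all, so core vectors have at most $(\ell+1)(k+1)$ entries. To *expand* a core vector, round it to working precision and apply the stored reflectors. Vectors in $\mathbb R^n$ are treated in the same way, using $C'$.

Let $H$ be the block diagonal orthogonal matrix whose blocks are $I_{k+1}$ and the products of the exact reflectors of the layers. We identify a core vector, padded with zeros, with its image under $H$. This is consistent as the process advances, because later reflectors fix earlier core vectors. Since $H$ commutes with $R'$ and fixes $e_1,\dots,e_{k+1}$, the primed factorizations can be computed entirely on core vectors.

We use two standard facts [12, Lemma 19.3 and Theorem 19.4]. The computed triangular factor in the Householder QR factorization of a $d\times j$ matrix is exact after a relative perturbation $O(dj\mathbf u)$ of each column. Applying the stored reflectors to a vector has relative error of the same order. Hence compression and expansion have relative errors $O(\varepsilon)$.

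All arithmetic on core vectors uses a roundoff unit $\mathbf u_c$ within a factor of two of $\theta(2k\ell\kappa')^{-a_0}$, where $a_0$ is a sufficiently large absolute constant.

**The algorithm.** Suppose that $j\ge0$ columns of $Y$ have been formed. A *row update* with data $g\in\mathbb R^m$ and $a\in\mathbb R^j$ consists of four steps.

1. Compress $g$.
2. Choose $i\le j+1$ for which the $i$-th row of $P_j'$ has the smallest norm.
3. Form the two core vectors
$$
y^\pm=(I-P_j'P_j'^T)(g\pm\varepsilon e_i)+P_j'a. \tag{2.7}
$$
Keep as $y_{j+1}$ the one that gives the larger $s'_{j+1}$.
4. Extend the Householder QR factorizations $R'Y=U'S'$ and $R'U'=P'T'$ by one column.

A *column update* is the same procedure with $Z,C',V',Q'$ in place of $Y,R',U',P'$.

> **Algorithm 1 ($k$-step LBLR).**
>
> 1. Perform a row update with $g=f$ and empty $a$.
> 2. For $j=1,\dots,k$:
>    - expand $p_j'$, and perform a column update with $g=\mathrm{fl}(X^Tp_j')$ and $a=(y_2,\dots,y_j)^Tp_j'$;
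>    - expand $q_j'$, and perform a row update with $g=\mathrm{fl}(Xq_j')$ and $a=Z_j^Tq_j'$.
> 3. Multiply $s_j',t_j'$ by $r_j/r_j'$, and multiply $\bar s_j',\bar t_j'$ by $c_j/c_j'$. Insert the results in (2.3), and round to obtain $\hat\beta_1$ and $\hat B_k$.
> 4. Expand $u_j'$ and $v_j'$ to obtain $\hat u_j$ and $\hat v_j$.

The last term of (2.7) enforces (2.4). The term $\pm\varepsilon e_i$ bounds $s'_{j+1}$ from below, and in particular prevents breakdown.

**Proposition 2.1.** *Let $\lambda=\log_2(1/\varepsilon)$. Algorithm 1 uses $k$ products with $A$, $k$ products with $A^T$, and $O((m+n)k^2)$ further flops in working precision. It also uses $O(\ell k^3)$ core operations, where $\ell=O(1+\min\{\Lambda,k\lambda\})$. The core numbers have*

$$
O(\lambda+\min\{\Lambda,k^2\lambda\})
$$

*significant bits.*

*Proof.* The layers are disjoint, so a compression or expansion costs $O((m+n)k)$ flops. An update performs $O(k)$ vector operations on core vectors of length $O(\ell k)$. Since $k\le1/\varepsilon$, both $\log G$ and $\log(1/\tau)$ are $O(k\lambda)$. By (2.6),

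$$
\log_2\kappa'\le\min\{\Lambda,(k+1)\log_2(1/\tau)\}.
$$

The claims now follow from the definitions of $\ell$ and $\mathbf u_c$. ∎

**Remark 2.1.** With schoolbook multiword arithmetic, the core costs $O((1+\Lambda)(1+\Lambda/\lambda)^2k^3)$ word operations, and never more than $O(k^8\lambda)$. This cost is added to the work on long vectors and does not multiply it. The method is intended for $k\ll m+n$.

## 3. Backward error analysis of the LBLR

We first relate approximate solutions of the scaled recurrences to an exact bidiagonalization. We then derive estimates that are uniform in the scalings, and finally apply both results to Algorithm 1. We write $Y_+=(y_2,\dots,y_{k+1})$, $\Pi_j=U_jU_j^T$ and $\bar\Pi_j=V_jV_j^T$, with $\bar\Pi_0=0$.

### 3.1. Connections with the bidiagonalization of a nearby matrix

The first step in the following proof is a two-sided residual construction of the kind used by Kahan, Parlett and Jiang [13].

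**Lemma 3.1.** *Let $Y$ and $Z$ have full column rank. Suppose that their factorizations (2.2) satisfy*

$$
\|Y_+-XQ\|_F\le\eta,\qquad \|Z-X^TP_k\|_F\le\eta,\qquad \|P_k^TY_+-Z^TQ\|_F\le\vartheta,
$$

*and that*

$$
\|R^{-1}\Pi_jR\|\le\Gamma,\qquad \|C^{-1}\bar\Pi_jC\|\le\Gamma\qquad(j\le k). \tag{3.1}
$$

*Then there is a matrix $E$ with*

$$
\|R^{-1}EC^{-1}\|_F\le2\eta+4k\Gamma^2\vartheta
$$

*such that $k$ steps of LB$(A+E,Ry_1)$ generate $U$, $V$ and the coefficients (2.3).*

*Proof.* Define

$$
\begin{aligned}
X^{(1)}&=X+P_k(Z-X^TP_k)^T+(I-P_kP_k^T)(Y_+-XQ)Q^T,\\
X^{(2)}&=X^{(1)}+P_k(P_k^TY_+-Z^TQ)Q^T.
\end{aligned}
$$

Direct multiplication gives $X^{(1)T}P_k=Z$ and $X^{(2)}Q=Y_+$. Moreover,

$$
\|X^{(1)}-X\|_F\le2\eta,\qquad \|X^{(2)}-X^{(1)}\|_F\le\vartheta.
$$

Put $A^{(i)}=RX^{(i)}C$. By (2.2), $Cv_j$ equals $\bar t_jq_j$ plus a combination of $q_1,\dots,q_{j-1}$. Hence $A^{(2)}v_j$ equals $\bar t_jRy_{j+1}$ plus a vector in the range of $U_j$. The same argument applies to $A^{(1)T}u_j$, and we obtain

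$$
(I-\Pi_j)A^{(2)}v_j=\beta_{j+1}u_{j+1},\qquad
(I-\bar\Pi_{j-1})A^{(1)T}u_j=\alpha_jv_j. \tag{3.2}
$$

Now set

$$
\tilde A=A^{(1)}+\sum_{j=1}^k(I-\Pi_j)(A^{(2)}-A^{(1)})v_jv_j^T.
$$

Then $(I-\Pi_j)\tilde Av_j=(I-\Pi_j)A^{(2)}v_j$, and $(\tilde A-A^{(1)})^Tu_j$ lies in the range of $V_{j-1}$. Thus both identities in (3.2) hold for the single matrix $\tilde A$.

These identities place $\tilde Av_j$ in the range of $U_{j+1}$ and $\tilde A^Tu_j$ in the range of $V_j$. They also show that $u_i^T\tilde Av_j$ equals $\alpha_j$ for $i=j$, equals $\beta_{j+1}$ for $i=j+1$, and vanishes otherwise. Together with $Ry_1=\beta_1u_1$, this is (1.1) for $\tilde A$.

Let $E=\tilde A-A$. After scaling, the $j$-th term of the sum is

$$
(I-R^{-1}\Pi_jR)\,(X^{(2)}-X^{(1)})\,C(\bar\Pi_j-\bar\Pi_{j-1})C^{-1}.
$$

By (3.1), its Frobenius norm is at most $(1+\Gamma)\vartheta\cdot2\Gamma\le4\Gamma^2\vartheta$. ∎

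The factor $\Gamma$ multiplies only the defect in the reciprocity relations. It does not multiply the errors of the matrix-vector products, which is why those products can be left in working precision.

### 3.2. Estimates that are uniform in the scalings

The matrices in (3.1) are scaled projectors of the kind studied by Stewart [18]. For a fixed $Y$ they are bounded uniformly in $R$, but the bound depends on $Y$ and can be arbitrarily large. The next lemma gives a bound that depends only on $k$ and $\varepsilon$. It also shows that shortening the scalings has little effect.

**Lemma 3.2.** *Suppose that $\|y_j\|\le2$ and $s_j'\ge\zeta r_j'$ for $j\le k+1$. Then, for these $j$:*

1. *$s_j'/r_j'$ and $t_j'/r_j'$ approximate $s_j/r_j$ and $t_j/r_j$ with relative error $O(\theta)$;*
2. *$\|u_j-u_j'\|=O(\theta)$ and $\|p_j-p_j'\|=O(\theta)$;*
3. *$R'u_j'/r_j'$ approximates $Ru_j/r_j$ with normwise relative error $O(\theta)$;*
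4. *$\|R^{-1}\Pi_jR\|\le\Gamma$.*

*The corresponding statements hold for $Z$ and $C$, with $j\le k$.*

*Proof.* Let $\omega_j$ be the exterior product $y_1\wedge\dots\wedge y_j$, normalized to unit length, and let $\omega_0=1$. The coordinates of $\omega_j$ are the $j\times j$ minors of $Y_j$ divided by $\operatorname{vol}(Y_j)=\det(Y_j^TY_j)^{1/2}$.

Let $W_j$ be the diagonal operator whose entry for the index set $\{i_1<\dots<i_j\}$ is $\prod_{l=1}^j r_{i_l}/r_l$. Define $W_j'$ in the same way from $R'$. All entries lie in $(0,1]$. By (2.6), corresponding entries of $W_j$ and $W_j'$ are either equal or both at most $\tau$. Hence

$$
\|W_j-W_j'\|\le\tau,\qquad \|W_j^2-W_j'^2\|\le\tau. \tag{3.3}
$$

Put $\phi_j=\|W_j\omega_j\|$ and $\psi_j=\|W_j^2\omega_j\|$. The Cauchy–Schwarz inequality gives $\phi_j^2\le\psi_j$, and clearly $\psi_j\le\phi_j$. Taking exterior products in (2.2) yields

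$$
\prod_{l\le j}\frac{s_l}{r_l}=\phi_j\operatorname{vol}(Y_j),\qquad
\prod_{l\le j}\frac{t_l}{r_l}=\frac{\psi_j}{\phi_j}, \tag{3.4}
$$

$$
u_1\wedge\dots\wedge u_j=\frac{W_j\omega_j}{\phi_j},\qquad
p_1\wedge\dots\wedge p_j=\frac{W_j^2\omega_j}{\psi_j}. \tag{3.5}
$$

The same relations hold with primes.

Since $\operatorname{vol}(Y_j)\le2^j$, the hypothesis gives $\phi_j'\ge1/G$ and $\psi_j'\ge1/G^2$. By (3.3) and $\tau G^2\le\theta$, the numbers $\phi_j,\psi_j$ and the unit vectors in (3.5) differ from their primed versions by relative amounts $O(\theta)$. Taking quotients of consecutive products in (3.4) proves the first claim.

For every vector $x$,

$$
u_j^Tx=\langle u_1\wedge\dots\wedge u_{j-1}\wedge x,\ u_1\wedge\dots\wedge u_j\rangle. \tag{3.6}
$$

The same identity holds for the $p_j$. Exterior multiplication by a unit vector has operator norm at most one, so the second claim follows.

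Replacing $x$ by $Rx$ in (3.6) and using (3.5) gives

$$
x^T\big(\phi_{j-1}\phi_j\,Ru_j/r_j\big)=\langle\omega_{j-1}\wedge x,\ W_j^2\omega_j\rangle.
$$

By (3.3), the vector in parentheses differs from its primed version by at most $\tau$. Choose a unit vector $x$ with $\omega_{j-1}\wedge x=\omega_j$. This shows that the primed version has norm at least $\phi_j'^2\ge G^{-2}$, and the third claim follows.

Finally, $R^{-1}\Pi_jR$ is the projector onto the range of $Y_j$ along the orthogonal complement of the range of $P_j$. Its norm is the reciprocal of the smallest cosine of the principal angles between these ranges. The product of all these cosines is $\langle\omega_j,W_j^2\omega_j\rangle/\psi_j=\phi_j^2/\psi_j$. Therefore

$$
\|R^{-1}\Pi_jR\|\le\psi_j/\phi_j^2\le1/\phi_j\le2G.
$$

The norm is also at most $\kappa(R)\le2^\Lambda$, which proves the fourth claim. ∎

### 3.3. Mixed forward-backward error bound of the $k$-step LBLR

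We now check that the computed quantities meet the hypotheses of the two lemmas.

**Lemma 3.3.** *Assume (2.1). For every run of Algorithm 1 there are matrices $Y$ and $Z$, with columns of norm at most $2$, whose exact primed factorizations have the following properties:*

1. *$\|y_1-f\|=O(\varepsilon)$, and both $\|Y_+-XQ'\|_F$ and $\|Z-X^TP_k'\|_F$ are $O(\sqrt k\,\varepsilon)$;*
2. *$|p_i'^Ty_{j+1}-z_i^Tq_j'|\le\theta$ for $i,j\le k$;*
3. *$s_j'\ge\zeta r_j'$ and $\bar s_j'\ge\zeta c_j'$;*
4. *the core values of $s_j',t_j',\bar s_j',\bar t_j',u_j',v_j'$ and $C'v_j'$ have relative errors at most $\theta$.*

*Proof.* Call an error *negligible* if it is at most $(2k\ell\kappa')^{O(1)}\mathbf u_c$. We proceed by induction over the updates, assuming that the earlier columns have norm at most $2$ and satisfy the third claim. We describe row updates; column updates are analogous.

The first Householder factorization in an update is exact after a column-wise relative perturbation $O(\ell k^2\mathbf u_c)$. Define $y_j$ to be the stored core vector plus $R'^{-1}$ times the perturbation of its column. This changes the stored vector negligibly, and later updates do not alter $y_j$. For this $Y$, the computed $S'$ is exact and the computed $U'$ has negligible error.

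The second factorization is applied to a negligible perturbation of $R'U'$, whose singular values lie in $[1/\kappa',1]$. By the perturbation bound for QR factorization [12, §19.9], the errors in $P'$ and the relative errors in the $t_j'$ are negligible. These errors do not compound from one update to the next, since $U'$ and $P'$ are defined from the columns actually produced. This proves the fourth claim.

It follows from (2.7) that, up to negligible errors,

$$
\begin{aligned}
y_{j+1}&=(I-P_j'P_j'^T)(Xq_j'+\delta_j)+P_j'Z_j^Tq_j',\\
z_i&=(I-Q_{i-1}'Q_{i-1}'^T)(X^Tp_i'+\bar\delta_i)+Q_{i-1}'(y_2,\dots,y_i)^Tp_i'.
\end{aligned} \tag{3.7}
$$

Here $\delta_j$ and $\bar\delta_i$ collect the errors of one expansion, one product and one compression, together with the added coordinate vector. Their norms are $O(\varepsilon)$. In the same way, $\|y_1-f\|=O(\varepsilon)$. The first line of (3.7) proves the second claim for $i\le j$, and the second line proves it for $i>j$.

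For $i\le j$, the second line also gives $(z_i-X^Tp_i')^Tq_j'=\bar\delta_i^Tq_j'$, up to a negligible error. Substituting this in the first line, we find to the same accuracy that

$$
y_{j+1}-Xq_j'=(I-P_j'P_j'^T)\delta_j+\sum_{i\le j}(\bar\delta_i^Tq_j')\,p_i'.
$$

By Bessel's inequality, the sum over $j$ of the squared norms of the right-hand sides is at most

$$
\sum_j\|\delta_j\|^2+\sum_i\|\bar\delta_i\|^2=O(k\varepsilon^2).
$$

This proves the first claim for the columns formed so far. It also gives $\|y_{j+1}\|\le1+O(\sqrt k\,\varepsilon)\le2$.

It remains to prove the third claim for the new column. Let $i$ be the index chosen in the update, and put $d=(I-P_j'P_j'^T)e_i$. The squared row norms of $P_j'$ sum to $j$, so, up to a negligible error,

$$
e_i^Td=1-\|P_j'^Te_i\|^2\ge\frac1{j+1}.
$$

Since $d$ is orthogonal to the range of $R'U_j'$, the vector $R'd$ is orthogonal to the range of $U_j'$. The components of $R'y^+$ and $R'y^-$ orthogonal to $U_j'$ therefore differ by $2\varepsilon R'd$. One of these components has norm at least

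$$
\varepsilon\|R'd\|\ge\varepsilon r_i'\,e_i^Td\ge\varepsilon r'_{j+1}\,e_i^Td.
$$

Their norms are the two candidate values of $s'_{j+1}$, and they are computed with negligible error. As $r'_{j+1}\ge1/\kappa'$, we conclude that $s'_{j+1}\ge\varepsilon r'_{j+1}/(2k+2)$. ∎

We can now state the main result.

**Theorem 3.1.** *Let $A\in\mathbb R^{m\times n}$, $b\ne0$ and $1\le k\le\min\{m-1,n\}$. Let $R$ and $C$ be positive diagonal matrices with $\|R^{-1}AC^{-1}\|\le1$. Assume (2.1), and that overflow and underflow do not occur. Then Algorithm 1 completes, and there exist $E$ and $\delta_b$ with*

$$
\|R^{-1}EC^{-1}\|_F=O(\sqrt k\,\varepsilon),\qquad
\|R^{-1}\delta_b\|=O(\varepsilon)\|R^{-1}b\|, \tag{3.8}
$$

*such that LB$(A+E,b+\delta_b)$ runs for $k$ steps in exact arithmetic, and its output satisfies*

$$
|\hat\beta_1-\beta_1|\le O(\varepsilon/k)\,\beta_1,\qquad
|\hat B_k-B_k|\le O(\varepsilon/k)\,|B_k|\quad\text{entrywise}, \tag{3.9}
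$$

$$
\|\hat u_j-u_j\|=O(\varepsilon)\quad(j\le k+1),\qquad
\|\hat v_j-v_j\|=O(\varepsilon)\quad(j\le k). \tag{3.10}
$$

*Proof.* Take $Y$ and $Z$ from Lemma 3.3. They satisfy the hypotheses of Lemma 3.2. Thus (3.1) holds, and the columns of $P$ and $Q$ are within $O(\theta)$ of those of $P'$ and $Q'$.

By the first two claims of Lemma 3.3, Lemma 3.1 applies with $\eta=O(\sqrt k\,\varepsilon)$ and $\vartheta=O(k\theta)$. By (2.5), $k\Gamma^2\vartheta=O(\varepsilon)$. With $\delta_b=R(y_1-f)$, this proves (3.8).

The first claim of Lemma 3.2 and the fourth claim of Lemma 3.3 show that the coefficients (2.3) are computed with relative error $O(\theta)$ before the final rounding. Since $\theta+\mathbf u=O(\varepsilon/k)$, we obtain (3.9). The second claim of Lemma 3.2 and the error bound for expansion give (3.10). ∎

When $R$ and $C$ are multiples of the identity, (3.8) is a normwise bound of the kind proved in [2, 14]. Other choices give stronger conclusions. Assume for simplicity that there are no zero rows or columns.

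- Take $R=I$ and $c_i=\sqrt n\,\|Ae_i\|$. Then every column of $A$ has relative backward error $O(\sqrt{nk}\,\varepsilon)$.
- Take $C=I$ and $r_i=\sqrt m\,\|e_i^T(A,b)\|$. Then every row of $(A,b)$ has relative backward error $O(\sqrt{mk}\,\varepsilon)$.
- Suppose that $|a_{ij}|\le\rho_i\gamma_j$ for given positive numbers $\rho_i,\gamma_j$. Taking $r_i=\sqrt{mn}\,\rho_i$ and $c_j=\gamma_j$ gives $|E_{ij}|=O(\sqrt{mnk}\,\varepsilon)\rho_i\gamma_j$.

These bounds contain no growth factor, in contrast to those of [1, 5]. The algorithms in those papers, on the other hand, need no extended-precision core.

## 4. Applications to SVD computation and LSQR

We keep the hypotheses and normalizations of Theorem 3.1, and write $\tilde A=A+E$ and $\tilde b=b+\delta_b$.

We begin with partial SVD computation. Relative perturbations of size $\delta$ in the entries of $B_k$ change its singular values by relative amounts $O(k\delta)$, and these singular values can be computed to high relative accuracy [7]. By (3.9), the singular values of $\hat B_k$ are therefore exact Ritz values of $\tilde A$, up to relative errors $O(\varepsilon)$. Their convergence is governed by the exact-arithmetic theory for $(\tilde A,\tilde b)$. It remains to compare the singular values of $\tilde A$ and $A$.

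Relative perturbation bounds for graded matrices are given in [6]. For a partial SVD we want a version that involves only a small part of $X$.

**Proposition 4.1.** *Suppose that the leading principal submatrices of $X$ of orders $i-1$ and $i$ have inverses of norm at most $\chi$, the first condition being void for $i=1$. If $\chi^3\sqrt k\,\varepsilon$ is sufficiently small, then*

$$
\frac{|\sigma_i(\tilde A)-\sigma_i(A)|}{\sigma_i(A)}=O(\chi^3\sqrt k\,\varepsilon). \tag{4.1}
$$

*Proof.* Note that $\chi\ge1$. Partition $X$ after its first $i-1$ rows and columns, and put $\rho=\sigma_i(A)/(r_ic_i)$. The leading $i\times i$ submatrix of $A$ shows that $\rho\ge1/\chi$. Subtracting the scaled Schur complement from the trailing block of $A$ leaves a matrix of rank $i-1$. Hence

$$
\rho\le\|X_{22}-X_{21}X_{11}^{-1}X_{12}\|\le2\chi.
$$

Let $u,v$ be any pair of unit singular vectors for $\sigma_i(A)$. The trailing part of $Cv$ has norm at most $c_i$. The first $i-1$ rows of $XCv=\sigma_i(A)R^{-1}u$ bound its leading part by $\chi(\rho+1)c_i$. Thus $\|Cv\|\le\chi(\rho+2)c_i$, and likewise $\|Ru\|\le\chi(\rho+2)r_i$. It follows that

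$$
\frac{|u^TEv|}{\sigma_i(A)}
\le\chi^2\frac{(\rho+2)^2}{\rho}\|R^{-1}EC^{-1}\|
\le9\chi^3\|R^{-1}EC^{-1}\|.
$$

Along the path $A+tE$, $0\le t\le1$, the bounds on the scaled matrix and on the two inverses grow by at most a factor of two. The last estimate therefore holds along the path, with a larger constant. The function $\sigma_i(A+tE)$ is Lipschitz, and almost everywhere its derivative is $u^TEv$ for a corresponding singular pair. Integrating its logarithmic derivative proves (4.1). ∎

The ratio $\sigma_1(A)/\sigma_i(A)$ in the bound of [14] has been replaced by a quantity that depends only on leading blocks of $X$. The matrix $X$ as a whole may be singular. If $R=I$, an orthogonal transformation of the rows shows that one may take $\chi=\|X_i^\dagger\|$, where $X_i$ consists of the first $i$ columns of $X$.

We turn to LSQR. Its $j$-th exact iterate for $(\tilde A,\tilde b)$ is $x_j=V_j\xi$, where $\xi$ minimizes $\|B_j\xi-\beta_1e_1\|$. Put $\gamma_1=1$ and $\gamma_{i+1}=-\gamma_i\alpha_i/\beta_{i+1}$. The vector $\gamma\in\mathbb R^{j+1}$ spans the null space of $B_j^T$, so

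$$
B_j\xi=\beta_1\big(e_1-\gamma/\|\gamma\|^2\big).
$$

Multiplying row $l$ by $\gamma_l$ and summing over $l>i$ gives

$$
\xi_i=\frac{\beta_1}{\alpha_i\gamma_i}\,
\frac{\gamma_{i+1}^2+\dots+\gamma_{j+1}^2}{\gamma_1^2+\dots+\gamma_{j+1}^2}. \tag{4.2}
$$

We evaluate (4.2) in core precision from the unrounded coefficients. We then form the core vector

$$
\sum_{i\le j}\xi_i\,\frac{c_i}{c_i'}\,C'v_i', \tag{4.3}
$$

expand it, and multiply by $C^{-1}$. Call the result $\hat x_j$. Computing all $k$ iterates stays within the cost bounds of Proposition 2.1.

**Theorem 4.1.** *Under the hypotheses of Theorem 3.1, and with the same $E$ and $\delta_b$,*

$$
\|C(\hat x_j-x_j)\|=O(\varepsilon)\|Cx_j\|,\qquad j=1,\dots,k.
$$

*Proof.* The unrounded coefficients have relative errors $O(\theta)$. Formula (4.2) involves no cancellation, so each $\xi_i$ is computed with relative error $O(k\theta)$. By the third claim of Lemma 3.2 and the fourth claim of Lemma 3.3, the $i$-th term of (4.3) approximates $\xi_iCv_i$ with relative error $O(k\theta)$. By (3.1),

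$$
\|\xi_iCv_i\|=\|C(\bar\Pi_i-\bar\Pi_{i-1})C^{-1}Cx_j\|\le2\Gamma\|Cx_j\|.
$$

The error in the sum is therefore $O(k^2\Gamma\theta)\|Cx_j\|=O(\varepsilon)\|Cx_j\|$. Expansion adds an error of the same order. ∎

Thus LSQR inherits the row-wise or column-wise stability of the bidiagonalization at every iteration. For weighted least squares we also obtain a convergence bound that does not involve the largest weights.

**Corollary 4.1.** *Let $C=I$, let $X$ have full column rank, and suppose that $\sqrt k\,\varepsilon\|X^\dagger\|$ is sufficiently small. Let $\tilde x$ minimize $\|\tilde Ax-\tilde b\|$. For $0\le h<n$, put $\kappa_h=\kappa(X)\,r_{h+1}/r_m$. Then, for $h<j\le k$,*

$$
\|\hat x_j-\tilde x\|=O\big(\varepsilon+\kappa_he^{-(j-h)/\kappa_h}\big)\|\tilde x\|.
$$

*Proof.* Write $\tilde A=R\tilde X$ and $\sigma_i=\sigma_i(\tilde A)$. Deleting the first $h$ rows shows that $\sigma_{h+1}\le r_{h+1}\|\tilde X\|$, while $\sigma_n\ge r_m\sigma_n(\tilde X)$. By (3.8), $\sigma_{h+1}/\sigma_n\le2\kappa_h$.

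In the minimization property of LSQR, use the residual polynomial obtained by multiplying $\prod_{i\le h}(1-t/\sigma_i^2)$ by the normalized Chebyshev polynomial of degree $j-h$ for $[\sigma_n^2,\sigma_{h+1}^2]$. The first factor vanishes at the $h$ largest eigenvalues of $\tilde A^T\tilde A$ and has modulus at most one on this interval. Hence

$$
\sigma_n\|x_j-\tilde x\|\le\|\tilde A(x_j-\tilde x)\|\le2e^{-(j-h)/\kappa_h}\sigma_{h+1}\|\tilde x\|.
$$

Now apply Theorem 4.1. ∎

In this bound, each heavily weighted row costs one extra iteration, however large its weight. The limit $\tilde x$ solves a row-wise nearby problem. We do not claim a weight-independent forward error, as studied in [3]. When heavily weighted rows are linearly dependent, the solution can be sensitive even to row-wise perturbations.

## 5. An example

The following example, worked by hand, shows why orthogonality alone cannot give Theorem 3.1. Let $0<\mu\ll\mathbf u$ and

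$$
A=\begin{pmatrix}\mu&\mu&0\\1&\mu&\mu\\1&-\mu&-\mu\end{pmatrix}
=\begin{pmatrix}\mu&1&0\\1&1&1\\1&-1&-1\end{pmatrix}\operatorname{diag}(1,\mu,\mu),
\qquad b=e_1.
$$

The first factor is well conditioned, so small column-wise perturbations change every singular value by a small relative amount. To leading order, the two small singular values are

$$
\mu\big((5\pm\sqrt{17})/2\big)^{1/2}\approx2.14\mu\ \text{ and }\ 0.66\mu.
$$

Run (1.1), and suppose that the only rounding errors are the replacements of $1\pm\mu$ by $1$. We obtain

$$
v_1=\frac{(1,1,0)^T}{\sqrt2},\qquad u_2=\frac{(0,1,1)^T}{\sqrt2},\qquad v_2=\frac{(1,-1,0)^T}{\sqrt2},
$$

with $\alpha_1=\sqrt2\,\mu$, $\beta_2=\alpha_2=1$ and $\beta_3=0$. The vectors are exactly orthonormal, so reorthogonalization changes nothing. The process stops and reports a singular value close to $\mu$. No column-wise nearby matrix has such a singular value.

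The cause is that $v_1$ and $v_2$ become almost parallel after column scaling. The two products therefore reveal nothing about the lower entries of the second column. Algorithm 1 orthonormalizes the scaled vectors before multiplying, and Theorem 3.1 applies to it for every $\mu>0$.

## 6. Conclusion

Under the assumptions (2.1), the Lanczos bidiagonalization and LSQR can be implemented with a small backward error relative to any prescribed row and column scaling. The bound involves no condition number and no growth factor. The products and all operations on long vectors use working precision, at the order of cost of full reorthogonalization. The remaining computation has a cost bounded independently of the dimensions and the scalings.

The scalings and the maximum number of steps must be supplied in advance, and the backward error need not preserve sparsity. The core uses extended precision, and its worst-case cost is a high power of $k$. We have not tested the algorithm numerically. It remains open whether the same two-sided guarantee can be attained with $O(k)$ products and $O((m+n)k^2)$ working-precision flops in total.

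## References

[1] J. L. Barlow, More accurate bidiagonal reduction for computing the singular value decomposition, SIAM J. Matrix Anal. Appl. 23 (2002) 761–798.

[2] J. L. Barlow, Reorthogonalization for the Golub–Kahan–Lanczos bidiagonal reduction, Numer. Math. 124 (2013) 237–278.

[3] E. Y. Bobrovnikova, S. A. Vavasis, Accurate solution of weighted least squares by iterative methods, SIAM J. Matrix Anal. Appl. 22 (2001) 1153–1174.

[4] T. Chen, A simple stability analysis of the Lanczos algorithm in finite precision arithmetic, arXiv:2608.21268, 2026.

[5] A. J. Cox, N. J. Higham, Stability of Householder QR factorization for weighted least squares problems, in: Numerical Analysis 1997, Pitman Res. Notes Math. 380, Longman, 1998, pp. 57–73.

[6] J. Demmel, M. Gu, S. Eisenstat, I. Slapničar, K. Veselić, Z. Drmač, Computing the singular value decomposition with high relative accuracy, Linear Algebra Appl. 299 (1999) 21–80.

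[7] J. Demmel, W. Kahan, Accurate singular values of bidiagonal matrices, SIAM J. Sci. Stat. Comput. 11 (1990) 873–912.

[8] J. Demmel, K. Veselić, Jacobi's method is more accurate than QR, SIAM J. Matrix Anal. Appl. 13 (1992) 1204–1245.

[9] Z. Drmač, Numerical methods for accurate computation of the eigenvalues of Hermitian matrices and the singular values of general matrices, arXiv:2006.02753, 2020.

[10] G. H. Golub, W. Kahan, Calculating the singular values and pseudo-inverse of a matrix, SIAM J. Numer. Anal. 2 (1965) 205–224.

[11] A. Greenbaum, Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences, Linear Algebra Appl. 113 (1989) 7–63.

[12] N. J. Higham, Accuracy and Stability of Numerical Algorithms, 2nd ed., SIAM, 2002.

[13] W. Kahan, B. N. Parlett, E. Jiang, Residual bounds on approximate eigensystems of nonnormal matrices, SIAM J. Numer. Anal. 19 (1982) 470–484.

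[14] H. Li, G. Tan, T. Zhao, Backward error analysis of the Lanczos bidiagonalization with reorthogonalization, arXiv:2210.10297, 2022.

[15] D. Lu, Y. Su, Z. Bai, Stability analysis of the two-level orthogonal Arnoldi procedure, SIAM J. Matrix Anal. Appl. 37 (2016) 195–214.

[16] C. C. Paige, M. A. Saunders, LSQR: an algorithm for sparse linear equations and sparse least squares, ACM Trans. Math. Software 8 (1982) 43–71.

[17] M. J. D. Powell, J. K. Reid, On applying Householder transformations to linear least squares problems, in: Information Processing 68, North-Holland, 1969, pp. 122–126.

[18] G. W. Stewart, On scaled projections and pseudoinverses, Linear Algebra Appl. 112 (1989) 189–193.

[19] H. F. Walker, Implementation of the GMRES method using Householder transformations, SIAM J. Sci. Stat. Comput. 9 (1988) 152–163.
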